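\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\pt{\partial}
\def\al{\alpha}
\def\be{\beta}
\def\de{\delta}
\def\la{\lambda}
\def\La{\Lambda}
\def\om{\omega}
\def\Om{\Omega}
\def\si{\sigma}
\def\vp{\varphi}
\def\df{\,\mathrm d}
\def\mcA{\mathcal A}
\def\mcB{\mathcal B}
\def\mcC{\mathcal C}
\def\mcE{\mathcal E}
\def\mcH{\mathcal H}
\def\mcP{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}
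\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The sharp threshold for restoring small-time null controllability of fully degenerate parabolic equations on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the operator $\pt_t-\Div(y^\al A\nabla)$ on a cube in $\R^N$, $N\ge2$, where $y$ is the distance to one face, $\al\in[1,2)$, and $A$ is a bounded, symmetric, uniformly positive matrix independent of time. The control acts on a non-empty open set at positive distance from the degenerate face. On the square with $A=I$, small-time null controllability is known to fail for all these $\al$. We prove that some choice of $A$ gives null controllability in every positive time if and only if $\al<1+\frac1N$. Below this threshold one can take $A=(1+\varepsilon b)I$, where $\varepsilon>0$ is arbitrary and $b$ is a smooth function which vanishes to infinite order on the degenerate face and does not depend on the control set. The cost of the controls is then $\exp(T^{-\kappa_*+o(1)})$ as $T\to0$, with $\kappa_*=\frac{N-1}{N+1-N\al}$, and no measurable $A$ gives a smaller exponent. For every measurable $A$, null controllability fails in small time at the threshold, and in every time above it.
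\end{abstract}

\section{Introduction}

Uniformly parabolic equations with smooth coefficients on smooth bounded domains are null controllable in any time from any non-empty open set \cite{FI,LR}. For degenerate equations the answer depends on the strength of the degeneracy. In one dimension, the diffusion $y^\al$ allows null controllability when $\al<2$ \cite{CMV}. For the Grushin operator $\pt_x^2+|x|^{2\gamma}\pt_y^2$, controlled away from the singular line, the threshold is $\gamma=1$ \cite{BCG}; see also \cite{Koenig,Vanlaere}.

Yang, Gu and Zhou \cite{YGZ} considered the operator $\Div(y^\al\nabla)$ on the square, whose diffusion vanishes in all directions on one side, and proved null controllability for $\al\in(0,1)$. For controls away from that side, Yang, Gu, Shokor and Zhou \cite{YGSZ} showed that it fails in small time if $\al=1$ and in every time if $\al\in(1,2)$. Liu and Wu \cite{LW} extended the positive result to a class of Lipschitz matrices, through a sharp spectral inequality with exponent $\frac1{2-\al}$. They also showed that the obstruction for $\al\ge1$ survives changes of the coefficients outside a boundary layer. For Grushin-type operators of constant step $r\ge3$ on surfaces, Boulard, Hayat and Tr\'elat \cite{BHT} showed that the corresponding obstruction holds for coefficients which are analytic, or tangentially Gevrey of order less than $r/2$.

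These results suggest that the threshold $\al=1$ is determined by the order of vanishing of the diffusion. We ask whether this is so: \emph{for which $\al$ is there some diffusion comparable to $y^\al$ that gives null controllability in every time?} We have not found this question in the literature. The answer is a second threshold, which depends on the dimension.

Let $N\ge2$, $d=N-1$ and $\Om=(0,\pi)^N$, with points written as $(x,y)\in(0,\pi)^d\times(0,\pi)$. The side length is chosen only for convenience. We consider
\begin{equation}\label{eq}
\begin{cases}
\pt_t\vp-\Div(wA\nabla\vp)=\chi_\om f&\text{in }\Om\times(0,T),\\
\vp=0&\text{on }(\pt\Om\cap\{y>0\})\times(0,T),\\
wA\nabla\vp\cdot e_N=0&\text{on }(\pt\Om\cap\{y=0\})\times(0,T),\\
\vp(0)=\vp^0&\text{in }\Om,
\end{cases}
\end{equation}
where $w=y^\al$, $\al\in[1,2)$, and $\om\subseteq\Om$ is open and non-empty. The matrix $A=A(x,y)$ is always \emph{admissible}, that is, measurable, real symmetric, bounded and uniformly positive definite. Let $K(T)\in(0,\infty]$ be the least constant such that every $\vp^0\in L^2(\Om)$ is steered to $\vp(T)=0$ by a control with $\|f\|_{L^2}\le K(T)\|\vp^0\|_{L^2}$. Null controllability in time $T$ is equivalent to $K(T)<\infty$. Set
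\begin{equation}\label{exponents}
\si=2-\al,\qquad \be_*=\frac{N-1}{N\si}\ge\frac12,\qquad
\kappa_*=\frac{\be_*}{1-\be_*}=\frac{N-1}{N+1-N\al}\quad\text{if }\be_*<1 .
\end{equation}
Note that $\be_*<1$ if and only if $\al<1+\frac1N$. We prove the following.
\begin{itemize}
\item If $1\le\al<1+\frac1N$, there is a non-negative $b\in C^\infty(\overline\Om)$, vanishing to infinite order on $\{y=0\}$, such that \eqref{eq} with $A=(1+\varepsilon b)I$ is null controllable for every $\varepsilon>0$, every $\om$ and every $T>0$. Moreover, $K(T)\le\exp(CT^{-\kappa})$ on $(0,1]$ for each $\kappa>\kappa_*$.
\item Let $A$ be any admissible matrix, and let $\om$ be at positive distance from $\{y=0\}$. If $\al>1+\frac1N$, then $K(T)=\infty$ for all $T$. If $\al=1+\frac1N$, then $K(T)=\infty$ for small $T$. If $1\le\al<1+\frac1N$, then $K(T)\ge\exp(cT^{-\kappa_*})$ for small $T$.
\end{itemize}
On the square, the new threshold is $\al=\frac32$. For $1\le\al<\frac32$, the obstruction of \cite{YGSZ,LW} is thus removed by a perturbation which is arbitrarily small in $C^\infty$ and has zero Taylor series on the degenerate side.

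The threshold comes from a comparison of dimensions. Because the tangential diffusion also degenerates, at least $c\la^{(N-1)/\si}$ eigenvalues lie below $\la$. An observer in $\om$, working at precision $e^{-\la T}$, receives only $O(\la^N)$ independent numbers when $T$ is fixed. This gives the negative results. For the positive result, $b$ is a sum of tiny inclusions accumulating on the degenerate face. Each inclusion scatters a weak signal toward $\om$, from which we recover the boundary value of the solution beneath it.

Several tools are borrowed. The use of small inclusions, and of Runge approximation to probe one point, comes from inverse problems \cite{FV,Ikehata}. Reduction to a short spectral window is the idea behind the resolvent conditions of \cite{BZ,DM}. We pass between frequency scales with the central index of Wiman--Valiron theory \cite{Hayman}, and conclude by the telescoping argument of \cite{Miller,PW}. The dimension count is in the spirit of the instability arguments of \cite{Mandache,KRS}. It uses the trace estimate of Li \cite{Li} and an iteration over layers as in \cite{BL}.

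Section \ref{S2} contains the functional setting and the spectral estimates. In Section \ref{S3}, we construct $b$ and prove null controllability. Section \ref{S4} treats arbitrary admissible matrices. The main results are Theorems \ref{T-pos} and \ref{T-neg} and Corollary \ref{C-main}.

\section{Preliminaries}\label{S2}

In this section, we fix the functional setting and collect the estimates on eigenvalues and eigenfunctions needed later. We write $\|\cdot\|$ for the $L^2$ norm on the whole domain. The positive constants $C$ and $c$ may change from line to line, and never depend on the large parameters $\la$ and $j$. The notation $O(\la^{-\infty})$ means $O(\la^{-k})$ for every $k$.

\subsection{Weighted Sobolev spaces}

Let $\La=(0,\pi)$, $\T=\R/2\pi\Z$ and $\mcC=\T^d\times\La$. If $\mathcal O$ is one of $\Om$, $\mcC$, $\La$, an integration by parts in $y$ gives
\begin{equation}\label{hardy}
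\int_{\mathcal O}|u|^2\le4\int_{\mathcal O}y^2|\pt_yu|^2\quad\text{for }u\in C_0^\infty(\mathcal O).
\end{equation}
Let $H_0^1(\mathcal O;w)\subseteq L^2(\mathcal O)$ be the completion of $C_0^\infty(\mathcal O)$ for the norm $\|u\|_w=(\int w|\nabla u|^2)^{1/2}$. Since $\al\ge1$, a logarithmic cutoff shows that a bounded function on $\mcC$ which has $\|u\|_w<\infty$ and vanishes near $y=\pi$ belongs to $H_0^1(\mcC;w)$; compare \cite[Lemma 2.6]{YGSZ}.

\begin{lemma}\label{L-hardy}
The embedding $H_0^1(\mathcal O;w)\hookrightarrow L^2(\mathcal O)$ is compact. Moreover, for $\gamma\in[0,2)$, $\mu\ge0$ and $f\in H_0^1(\La;w)$,
\begin{equation}\label{uncert}
\int_\La y^\gamma\left(|f'|^2+\mu|f|^2\right)\df y\ge c\mu^{1-\gamma/2}\|f\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{hardy} after multiplying by a cutoff at scale $\ell>0$. This gives
\[
\|u\|^2\le C\int_{\{y<2\ell\}}y^2|\pt_yu|^2+C\int_{\{y>\ell\}}|u|^2 .
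\]
The first term is at most $C\ell^\si\|u\|_w^2$, so compactness follows from Rellich's theorem. The choice $\ell=\mu^{-1/2}$ gives \eqref{uncert}.
\end{proof}

Let $\mcA=-\Div(wA\nabla)$ be the self-adjoint operator with form domain $H_0^1(\Om;w)$, or $H_0^1(\mcC;w)$ when we work on the cylinder. It is positive and has compact resolvent. We denote by $E(I)$ the span of its eigenfunctions with eigenvalues in $I$. Solutions of \eqref{eq} are mild solutions for the semigroup $e^{-t\mcA}$. By the usual duality \cite{Coron}, $K(T)$ is the least constant such that
\begin{equation}\label{obs}
\|e^{-T\mcA}u\|\le K(T)\,\|e^{-t\mcA}u\|_{L^2(\om\times(0,T))}\quad\text{for all }u\in L^2(\Om).
\end{equation}

\emph{From here to the end of Section \ref{S3}, we assume $1\le\al<1+\frac1N$ and work on $\mcC$.} In particular, $\frac12<\si\le1$.

\subsection{Method of separation of variables}

Let $\mcA_0=-\Div(w\nabla)$ on $\mcC$. On functions $e^{im\cdot x}Y(y)$ with $m\in\Z^d$, it acts as
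\[
\mathcal L_\mu Y=-(y^\al Y')'+\mu y^\al Y,\qquad\mu=|m|^2 .
\]
For $z,\mu\in\C$, the equation $\mathcal L_\mu\Psi=z\Psi$ has the solution
\begin{equation}\label{Psi}
\Psi(y;z,\mu)=\sum_{r,k\ge0}c_{rk}(-zy^\si)^r(\mu y^2)^k .
\end{equation}
Here $c_{00}=1$ and $\gamma(\gamma+\al-1)c_{rk}=c_{r-1,k}+c_{r,k-1}$ with $\gamma=\si r+2k$; coefficients with a negative index are zero. Since $\gamma^2\ge\si^2r^2+4k^2$, induction gives
\begin{equation}\label{Psibound}
0<c_{rk}\le\frac1{\si^{2r}(r!)^2\,4^k(k!)^2},\qquad
|\Psi|\le\exp\Big(\frac2\si\sqrt{|z||y|^\si}+\sqrt{|\mu|}\,|y|\Big).
\end{equation}
This also holds for complex $\log y$, and $\Psi$ is entire in $(\log y,z,\mu)$.

A solution independent of $\Psi$ has derivative of exact order $y^{-\al}$ at $0$, and so has infinite energy. Hence, for $\mu\ge0$, the eigenvalues $\la_1(\mu)<\la_2(\mu)<\cdots$ of $\mathcal L_\mu$ are simple, and the real normalized eigenfunctions $Y_n(\cdot\,;\mu)$ are multiples of $\Psi(\cdot\,;\la_n(\mu),\mu)$. The functions $e^{im\cdot x}Y_n(y;|m|^2)$ form an orthogonal basis of eigenfunctions of $\mcA_0$.

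\begin{lemma}\label{L-eig}
For all $\mu\ge0$ and $n\ge1$:
\begin{itemize}
\item[(i)] $Y_n(0;\mu)^2\ge\frac1\pi$;
\item[(ii)] $\la_{n+1}(\mu)-\la_n(\mu)\ge c\big(\la_n(\mu)^{1/2}+\mu^{\si/2}\big)$ and $\la_n(\mu)\ge c\big(n^2+n\mu^{\si/2}\big)$;
\item[(iii)] $\mu\la_n'(\mu)\ge\frac\si2\la_n(\mu)-C$ whenever $\mu\ge\la_n(\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z=\la_n(\mu)$. For a real function $f$ and $\varrho\in[0,1]$, set $F=(\mathcal L_\mu-z)f$ and
\[
G=y^\varrho\big(y^\al f'^2+(z-\mu y^\al)f^2\big)+\varrho y^{\varrho+\al-1}ff'+\tfrac12\varrho(1-\varrho)y^{\varrho+\al-2}f^2 .
\]
Differentiation gives
\begin{equation}\label{mult}
\begin{split}
-G'&=y^{\varrho+\al-1}\big((\al-2\varrho)f'^2+\al\mu f^2\big)+\tfrac12\varrho(1-\varrho)(\si-\varrho)y^{\varrho+\al-3}f^2\\
&\quad+\big(2y^\varrho f'+\varrho y^{\varrho-1}f\big)F .
\end{split}
\end{equation}
If $f(\pi)=0$, then $G(\pi)=\pi^{\varrho+\al}f'(\pi)^2\ge0$. We use this identity three times.

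{\it Step 1.} Take $\varrho=0$ and $f=Y_n$. Then $G(0)=zY_n(0)^2$, and
\[
zY_n(0)^2\ge\al\int_\La y^{\al-1}(Y_n'^2+\mu Y_n^2)\df y\ge\frac z\pi .
\]
This proves (i).

{\it Step 2.} Take $\varrho=\al-1$, so that $0\le\varrho<\si$ and $\al-2\varrho=\si$. Let $f$ be a normalized combination of $Y_n$ and $Y_{n+1}$ with $f(0)=0$. By \eqref{Psi}, $f=O(y^\si)$ and $f'=O(y^{\si-1})$, so $G(0)=0$. Integrating \eqref{mult} and using Young's inequality, we obtain
\[
\int_\La y^{2\al-2}(f'^2+\mu f^2)\df y\le C\|F\|^2\le C\big(\la_{n+1}(\mu)-\la_n(\mu)\big)^2 .
\]
The left-hand side is at least $cz$ because $2\al-2\le\al$. It is at least $c\mu^\si$ by \eqref{uncert}. This is the gap estimate. Since $\la_1(\mu)\ge c(1+\mu^{\si/2})$ by \eqref{hardy} and \eqref{uncert}, the rest of (ii) follows by induction.

{\it Step 3.} Take $\varrho=1$ and $f=Y_n$. As $\la_n'(\mu)=\int y^\al Y_n^2$, we get
\[
\pi^{1+\al}Y_n'(\pi)^2=\si z-2\mu\la_n'(\mu).
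\]
Suppose that $\mu\ge z$, and choose the sign so that $Y_n'(\pi)<0$. On $[1,\pi)$ we have $\mu y^\al\ge z$, so $Y_n$ is positive and $y^\al Y_n'$ is nondecreasing there. Thus $Y_n(y)\ge(\pi-y)|Y_n'(\pi)|$ on this interval, and $|Y_n'(\pi)|\le C$. This proves (iii).
\end{proof}

For an interval $I$, define
\[
S(I)=\{m\in\Z^d\colon\la_n(|m|^2)\in I\text{ for some }n\}.
\]

\begin{lemma}\label{L-window}
If $\la$ is large, $I\subseteq[\la/2,5\la]$ and $|I|\ge1$, then
\[
\#S(I)\le C\big(|I|\la^{N\be_*-1}\log\la+\la^{d/2}\big).
\]
\end{lemma}

\begin{proof}
At most $C\la^{d/2}$ points satisfy $|m|^2\le5\la$. Consider the others, and put $M=\la^{1/\si}$ and $\de=|I|/\la\ge1/M$. By Lemma \ref{L-eig}(ii), $\la_n(|m|^2)\in I$ implies $n\le C\sqrt\la$ and $|m|\le CM/n$. If $5\la\le\mu_1<\mu_2$ and both $\la_n(\mu_i)$ lie in $I$, then Lemma \ref{L-eig}(iii) gives $\log(\mu_2/\mu_1)\le C\de$. So for each $n$ the points $m$ lie in a shell $\rho\le|m|\le(1+C\de)\rho$ with $1\le\rho\le CM/n$. This shell contains at most $C\de(M/n)^d+C(M/n)^{d-1}$ lattice points.

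Now sum over $n$. The first terms give at most $C\de M^d\log\la$. The second terms give $C\sqrt\la$ if $d=1$, and at most $CM^{d-1}\log\la\le C\de M^d\log\la$ if $d\ge2$. Finally, $M^d=\la^{N\be_*}$.
\end{proof}

\subsection{Regularity and propagation of smallness}

In this subsection, $\mcA=-\Div(aw\nabla)$ with $a\in C^\infty(\overline\mcC)$ and $a\ge1$, and $\la\ge2$. By Lemma \ref{L-eig}(ii) and the min--max principle,
\begin{equation}\label{dim}
\dim E([0,5\la])\le\la^C .
\end{equation}

\begin{lemma}\label{L-reg}
If $\mcA\phi=z\phi$, $\|\phi\|=1$ and $z\le5\la$, then
\begin{equation}\label{flux}
\pt_y\phi(x,y)=-\frac1{a(x,y)y^\al}\int_0^y\big(z\phi+t^\al\Div_x(a\nabla_x\phi)\big)(x,t)\df t
\end{equation}
and $|\phi|+|\nabla_x\phi|+|\nabla_x^2\phi|+y^{\al-1}|\pt_y\phi|\le\la^C$. In particular, $\|\phi\|_{C^{0,\si}(\overline\mcC)}\le\la^C$.
\end{lemma}

\begin{proof}
The function $\phi$ is smooth for $y>0$. Difference quotients in $x$ give, by induction, $\pt_x^k\phi\in H_0^1(\mcC;w)$ and $\|\pt_x^k\phi\|_w\le\la^{C_k}$ for every multi-index $k$. Since $\int_y^\pi t^{-\al}\df t\le Cy^{-1/2}$, the Cauchy--Schwarz inequality and the Sobolev embedding on $\T^d$ yield $|\pt_x^k\phi|\le\la^{C_k}y^{-1/4}$.

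By the equation, $ay^\al\pt_y\phi$ therefore has a limit as $y\to0$. The limit is zero, because $\|\phi\|_w<\infty$ and $y^{-\al}$ is not integrable. This proves \eqref{flux}. Differentiating \eqref{flux} in $x$ gives $|\pt_y\pt_x^k\phi|\le\la^{C_k}y^{3/4-\al}$, which is integrable. Hence $|\pt_x^k\phi|\le\la^{C_k}$, and \eqref{flux} gives the bound for $\pt_y\phi$.
\end{proof}

For $u\in E([0,4\la])$, define
\[
[u]_\la=\max_{r\ge0}\,(16\la)^{-r}\|\mcA^ru\|_{L^2(\om)}\le\|u\| .
\]

We use the following classical fact \cite{ARRV}. Let $U$ solve a uniformly elliptic equation in divergence form, with Lipschitz coefficients, in a connected open set $G$. If $G_0,G_1\Subset G$ are open and non-empty, then
\begin{equation}\label{three}
\|U\|_{L^2(G_1)}\le C\|U\|_{L^2(G_0)}^\vartheta\|U\|_{L^2(G)}^{1-\vartheta},
\end{equation}
where $C$ and $\vartheta\in(0,1)$ depend only on the sets and on the ellipticity and Lipschitz constants.

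\begin{lemma}\label{L-uc}
There is $C_0>0$ such that, for $0<h\le\frac12$ and $u\in E([0,4\la])$ with $\|u\|\le1$,
\[
\sup_{h\le y\le2}\big(|u|+|\nabla u|\big)\le h^{-C}e^{C\sqrt\la}\,[u]_\la^{\,h^{C_0}} .
\]
\end{lemma}

\begin{proof}
The function $U(t)=\cosh(t\sqrt\mcA)u$ solves $\pt_t^2U+\Div(aw\nabla U)=0$. By its power series, its $L^2$ norm is at most $e^{C\sqrt\la}$ on $(-2,2)\times\mcC$ and at most $e^{C\sqrt\la}[u]_\la$ on $(-1,1)\times\om$. For $X_0=(x_0,y_0)$ with $y_0\le2$, let
\[
\mcE(X_0,r)=\{(t,X)\colon y_0^\al t^2+|X-X_0|^2<r^2y_0^2\}.
\]
The substitution $X=X_0+y_0X'$, $t=y_0^{\si/2}t'$ turns $\mcE(X_0,\frac12)$ into a fixed ball. On this ball the equation has ellipticity constants and smoothness bounds independent of $X_0$. So \eqref{three} holds with uniform constants for the three sets $\mcE(X_0,r)$ with $r=\frac1{16},\frac14,\frac12$. Moreover, $\mcE(X_1,\frac1{16})\subseteq\mcE(X_0,\frac14)$ if $|X_1-X_0|\le y_0/16$.

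One application of \eqref{three} carries the smallness from $(-1,1)\times\om$ to all the sets $\mcE((x,1),\frac1{16})$. Any point $X$ with height in $[h,2]$ is then reached in at most $C\log(1/h)$ steps. Thus $\|U\|_{L^2(\mcE(X,1/16))}\le e^{C\sqrt\la}[u]_\la^{\,h^{C_0}}$. Interior elliptic estimates at $(0,X)$ complete the proof.
\end{proof}

\section{Observability estimate and controllability}\label{S3}

In this section, we construct the perturbation, prove an observability estimate for the resulting elliptic operator, and deduce null controllability. Distances in $\T^d$ and $\C^d$ are measured in the maximum norm. The degree of a trigonometric polynomial is its largest degree in one variable. Set
\[
Q_j=2^{j^2},\qquad h_j=e^{-Q_j}.
\]

\subsection{Construction of the coefficient}

Divide $\T^d$ into the $Q_j^d$ cells of the grid $\frac{2\pi}{Q_j}\Z^d$.

\begin{lemma}\label{L-points}
If $j_0$ is large, there are pairwise disjoint sets $Z_j\subseteq\T^d$, $j\ge j_0$, invariant under each reflection $x_\nu\mapsto-x_\nu$, such that:
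\begin{itemize}
\item[(i)] each cell contains $2^d$ points of $Z_j$;
\item[(ii)] distinct points of $Z_{j_0}\cup\dots\cup Z_j$ are at distance at least $Q_j^{-2N}$;
\item[(iii)] if $I\subseteq[0,5Q_j^2]$ is an interval with $\#S(I)\le j^{-3}Q_j^d$, then
\[
\sum_{m\in S(I)}|c_m|^2\le2\max_{p\in Z_j}\Big|\sum_{m\in S(I)}c_me^{im\cdot p}\Big|^2\quad\text{for all }c_m\in\C .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that the earlier sets have been chosen. Pick one point uniformly at random in each cell, independently, and let $Z_j$ consist of these points and all their reflections. At most $CQ_j^{2d}$ pairs involve a new point, and each is closer than $Q_j^{-2N}$ with probability at most $CQ_j^{1-2N}$. So (i), (ii) and disjointness hold with probability at least $1-C/Q_j$.

We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}: if $X_k$ are independent positive semidefinite $n\times n$ matrices with $\|X_k\|\le R$ and $\sum\mathbb EX_k=\mu\,\mathrm{Id}$, then $\sum X_k\ge\frac\mu2\mathrm{Id}$ with probability at least $1-ne^{-\mu/(8R)}$. Apply it to the matrices $(e^{i(m-m')\cdot p})_{m,m'\in S(I)}$, where $p$ runs over the independent points. Here $n=R=\#S(I)$ and $\mu=Q_j^d$. So the inequality in (iii) fails for a given $S(I)$ with probability at most $Q_j^de^{-j^3/8}$. By Lemma \ref{L-eig}(ii), there are at most $Q_j^C\le e^{Cj^2}$ different sets $S(I)$ to consider. Hence all the properties hold with positive probability.
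\end{proof}

For $q\in Z_i$, define the boxes
\[
B_q=\{|x-q|<h_i,\ h_i<y<2h_i\},\qquad B_q^*=\{|x-q|<2h_i,\ \tfrac12h_i<y<3h_i\}.
\]
The $B_q$ are pairwise disjoint and lie in $\{y<1\}$. Fix a non-zero $b_*\in C_0^\infty((-1,1)^d\times(1,2))$ which is non-negative and even in each $x_\nu$. Set
\begin{equation}\label{b}
b=\sum_{i\ge j_0}\sum_{q\in Z_i}b_q,\qquad b_q(x,y)=h_i^{\,i}\,b_*\Big(\frac{x-q}{h_i},\frac y{h_i}\Big).
\end{equation}
The derivatives of order $k$ of $b_q$ are bounded by $C_kh_i^{\,i-k}$. Hence $b\in C^\infty(\overline\mcC)$, and $b$ vanishes to infinite order on $\{y=0\}$. It is even in each $x_\nu$ and supported in $\{y\le2h_{j_0}\}$. For the rest of this section, $\varepsilon>0$ is fixed and
\[
\mcA=-\Div\big((1+\varepsilon b)w\nabla\big).
\]

\subsection{Test functions}

For a trigonometric polynomial $g=\sum\hat g_me^{im\cdot x}$ and $z\in\C$, define
\begin{equation}\label{V}
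V_zg=\sum_m\hat g_me^{im\cdot x}\Psi(y;z,|m|^2)=\sum_{r,k\ge0}c_{rk}(-zy^\si)^ry^{2k}(-\Delta_x)^kg .
\end{equation}
This function solves $-\Div(w\nabla v)=zv$ and equals $g$ at $y=0$. We first bound it in terms of $g$ at complex points.

For $L\ge2$, let $\Gamma_L\subseteq\C$ be the following closed curve. Start from the boundary of the square $\{|\re s|,|\im s|\le2L\}$, and replace the segment $\{\re s=2L,\ |\im s|\le\frac12\}$ by the other three sides of the rectangle
\[
\Pi_L=\{-L\le\re s\le2L,\ |\im s|\le\tfrac12\}.
\]
The only real points of $\Gamma_L$ are $-L$ and $-2L$.

\begin{lemma}\label{L-carrier}
Let $g$ have degree at most $D$, and let $(x,y)\in\mcC$. Then
\begin{equation}\label{disc}
|V_zg(x,y)|\le Ce^{C\sqrt{|z|}}\sup\{|g(\zeta)|\colon\zeta\in\C^d,\ |\zeta-x|\le2dy\}
\end{equation}
and, with $C$ depending also on $L$,
\begin{equation}\label{curve}
|V_zg(x,y)|\le C(1+D)^de^{C(\sqrt{|z|}+Dy)}\sup\{|g(x_1+ys,x')|\colon s\in\Gamma_L,\ x'\in\R^{d-1}\}.
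\end{equation}
\end{lemma}

\begin{proof}
Cauchy's inequalities bound $|\Delta_x^kg(x)|$ by $d^k(2k)!\,(2dy)^{-2k}$ times the supremum in \eqref{disc}. With \eqref{Psibound} and \eqref{V}, this proves \eqref{disc}. We prove \eqref{curve} in two steps, at a point of height $y_0$.

{\it Step 1.} A contour integral.

Expanding $g$ in Fourier series in $x'=(x_2,\dots,x_d)$, we may assume that $g=G(x_1)e^{im'\cdot x'}$. This costs at most the factor $C(1+D)^d$. Put $\mu=|m'|^2$ and $R=1+\sqrt{|z|}+y_0\sqrt\mu$, and write
\[
\Psi(y;z,\mu-\tau^2)=\sum_{k\ge0}\psi_k(y)\tau^k,\qquad\mcB(\xi,y)=\sum_{k\ge0}k!\,\psi_k(y)\xi^{-k-1}.
\]
By \eqref{Psibound} and Cauchy's inequalities, $k!|\psi_k(y)|\le(e|y|)^k\exp(\frac2\si\sqrt{|z||y|^\si}+\sqrt\mu|y|)$. So the Borel transform $\mcB$ is holomorphic in $(\xi,\log y)$ for $|\xi|>e|y|$, and
\begin{equation}\label{Bbound}
|\xi\mcB(\xi,y)|\le e^{CR}\quad\text{if }|\xi|\ge3|y|\text{ and }|y|\le Cy_0 .
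\end{equation}
Cauchy's formula gives
\begin{equation}\label{contour}
V_zg(x,y_0)=e^{im'\cdot x'}\sum_k\psi_k(y_0)G^{(k)}(x_1)=\frac{e^{im'\cdot x'}}{2\pi i}\oint G(x_1+y_0s)\,y_0\mcB(y_0s,y_0)\df s,
\end{equation}
where the integral is over the boundary of the square. It suffices to continue $s\mapsto y_0\mcB(y_0s,y_0)$ holomorphically from $s=2L$ to a neighborhood of $\Pi_L$, with the bound $e^{CR}$. The contour in \eqref{contour} can then be replaced by $\Gamma_L$.

{\it Step 2.} Continuation of the kernel.

The equation for $\Psi$ gives $\mcB_{\xi\xi}+\mcB_{yy}+\frac\al y\mcB_y=(\mu-zy^{-\al})\mcB$. Hence $W(\rho,\theta)=\mcB(e^\rho\cos\theta,e^\rho\sin\theta)$ satisfies
\begin{equation}\label{polar}
W_{\theta\theta}+W_{\rho\rho}=-\al(W_\rho+\cot\theta\,W_\theta)+\big(\mu e^{2\rho}-ze^{\si\rho}(\sin\theta)^{-\al}\big)W .
\end{equation}
The function $W$ is holomorphic for $\rho\in\C$ and $\theta$ near $\theta_0=\operatorname{arccot}(2L)$. The cotangent maps the strip $\{0<\re\theta<\pi\}$ conformally onto $\C\setminus\{it\colon t\in\R,\ |t|\ge1\}$. Choose an open rectangle $\Theta$, relatively compact in this strip, which contains the preimage of $\Pi_L$. Let
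\[
\mathcal D=\{(\rho,\theta)\in\C\times\Theta\colon|\rho-\log y_0|+|\theta-\theta_0|<C_L\},
\]
where $C_L$ is so large that $(\log y_0-\log\sin\theta,\theta)\in\mathcal D$ for all $\theta\in\Theta$.

Set $F_0=RW$ and $F_{\pm1}=W_\theta\pm iW_\rho$. Then \eqref{polar} gives a system
\[
(\pt_\theta-il\pt_\rho)F_l=(\mathcal MF)_l,\qquad l\in\{-1,0,1\},
\]
where the matrix $\mathcal M$ is holomorphic and bounded by $CR$ on $\mathcal D$. Its integral form is
\[
F_l(\rho,\theta)=F_l\big(\rho+il(\theta-\theta_0),\theta_0\big)+\int_{\theta_0}^\theta(\mathcal MF)_l\big(\rho+il(\theta-\theta'),\theta'\big)\df\theta' .
\]
For $(\rho,\theta)\in\mathcal D$ and $\theta'$ on the segment $[\theta_0,\theta]$, all arguments stay in $\mathcal D$. By \eqref{Bbound} and Cauchy's inequalities, the data at $\theta_0$ are bounded by $e^{CR}/y_0$. The $n$-th term of the Picard series is at most $(CR|\theta-\theta_0|)^n/n!$ times this bound. We obtain a holomorphic solution on $\mathcal D$, bounded by $e^{CR}/y_0$, which by uniqueness agrees with $F$ near $\theta=\theta_0$. The function $y_0R^{-1}F_0(\log y_0-\log\sin\theta,\theta)$, with $s=\cot\theta$, is the required continuation.
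\end{proof}

The next lemma singles out one inclusion. Estimate \eqref{curve} is needed because a larger inclusion may lie directly above it.

\begin{lemma}\label{L-test}
Fix $\eta>0$, let $j$ be sufficiently large, and put $h=e^{-\eta j^2}$. For every $p\in Z_j$ there is a trigonometric polynomial $g$ such that $v_z=V_zg$ has the following properties for all $|z|\le32Q_j^2$:
\begin{itemize}
\item[(i)] $|v_z|+y^{\al-1}|\nabla v_z|\le\exp(j^CQ_j)$ in $\mcC$;
\item[(ii)] $|v_z|\le h_j^{2j}$ in $B_q^*$, whenever $q\in Z_i\setminus\{p\}$, $i\le j$ and $h_i<h$;
\item[(iii)] $|\nabla v_z+zy^{1-\al}e_N|\le Q_j^Ch_j^{1-\al+\si}$ in $B_p$.
\end{itemize}
\end{lemma}

\begin{proof}
Among the indices $i\le j$ with $h_i<h$, call $i$ \emph{fine} if $Q_i\ge j^7$, and \emph{coarse} otherwise. We use the same words for the points of $Z_i\setminus\{p\}$. For such a point $q$, let
\[
\mcP_q=\{\zeta\in\C^d\colon|\zeta-q|\le8dh_i\},\qquad
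\ell_q(x)=\frac{e^{ix_\nu}-e^{iq_\nu}}{e^{ip_\nu}-e^{iq_\nu}},
\]
where $\nu$ is a coordinate in which the distance $|p-q|$ is attained. For $(x,y)\in B_q^*$, the polydisc in \eqref{disc} is contained in $\mcP_q$. Recall that a trigonometric polynomial of degree $D$ satisfies $|g(\zeta)|\le e^{dD|\im\zeta|}\sup_{\T^d}|g|$. We proceed in three steps.

{\it Step 1.} Fine points.

For each fine $i$, we construct $g_i$ of degree at most $CQ_i$ such that
\[
g_i(p)=1,\qquad g_i=0\text{ on }Z_i\setminus\{p\},\qquad|g_i|\le Q_j^C\text{ on }\T^d .
\]
By Lemma \ref{L-points}(i), the points of $Z_i$ at distance at least $1/Q_i$ from $p$ split into $4^d$ classes $Z$, each with $Z\cup\{p\}$ being $1/Q_i$-separated. The kernel
\[
F(x)=\prod_{\nu=1}^d\Big(\frac{\sin(nx_\nu/2)}{n\sin(x_\nu/2)}\Big)^{2d}
\]
satisfies $F(0)=1$ and $0\le F(x)\le\min\{1,(\pi/(n|x|))^{2d}\}$. If $n$ is a large fixed multiple of $Q_i$, the off-diagonal row sums of the matrix $(F(q-q'))_{q,q'\in Z\cup\{p\}}$ are at most $\frac12$. So some combination of the $F(\cdot-q')$, with coefficients bounded by $2$, equals $1$ at $p$ and $0$ on $Z$.

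Let $g_i$ be the product of these combinations and of the factors $\ell_q$ for the boundedly many remaining points $q\ne p$. Lemma \ref{L-points}(ii) gives the required bound on $\T^d$. By Cauchy's inequalities,
\begin{equation}\label{fine}
|g_i|\le Q_j^Ch_i\le e^{-Q_i/2}\quad\text{on }\mcP_q,\text{ for }q\in Z_i\setminus\{p\}.
\end{equation}

{\it Step 2.} Coarse points.

These are $j^{-14N}$-separated, so at most one of them is at distance less than $\frac12j^{-14N}$ from $p$. If there is none, put $g_\flat=1$. Otherwise, call it $q\in Z_i$. Fix $C_1=200d$. If $|p-q|\ge C_1h_i$, put $g_\flat=\ell_q$, so that $|g_\flat|\le\frac16$ on $\mcP_q$.

Suppose that $|p-q|<C_1h_i$. Then $h_i\ge cQ_j^{-2N}$. Take $L=2C_1+5$ and
\[
\mathcal K=\{\xi+ts\colon\xi\in\R,\ |\xi|\le C_1+2,\ \tfrac12\le t\le3,\ s\in\Gamma_L\}.
\]
This fixed compact set does not meet $[0,\infty)$. By Runge's theorem, there is a fixed polynomial $P$ with $P(0)=1$ and $|P|<\frac16$ near $\mathcal K$. Put $g_\flat(x)=P(h_i^{-1}\sin(x_1-p_1))$, and for this point redefine
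\[
\mcP_q=(p_1+h_i\mathcal K)\times\R^{d-1}.
\]
For large $j$ we again have $|g_\flat|\le\frac16$ on $\mcP_q$. For $(x,y)\in B_q^*$, the set in \eqref{curve} is contained in $\mcP_q$.

In every case, all the sets $\mcP_q$, fine or coarse, lie in a strip $\Sigma=\{|\im\zeta|\le Ch\}$. Also $g_\flat(p)=1$ and $|g_\flat|\le e^{Cj^2}$ on $\Sigma$. Now set
\[
g_*(x)=g_\flat(x)\prod_{\nu=1}^d\Big(\cos\frac{x_\nu-p_\nu}2\Big)^{2n},\qquad n=j^{28N+3}.
\]
Since $|\cos(\xi+it)|^2=\cos^2\xi+\sinh^2t$, the product of cosines is at most $2$ in modulus on $\Sigma$. It is at most $2e^{-cj^3}$ on $\mcP_q$ for every other coarse point $q$. Therefore $g_*(p)=1$, and
\begin{equation}\label{coarse}
|g_*|\le e^{Cj^2}\text{ on }\Sigma,\qquad|g_*|\le e^{-1}\text{ on }\mcP_q\text{ for every coarse }q .
\end{equation}

{\it Step 3.} The product.

Define
\[
G=g_*^{\,4jQ_j}\prod_{i\text{ fine}}g_i^{\,j^4Q_j/Q_i},\qquad g=G(2-G).
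\]
Then $g(p)=1$ and $\nabla g(p)=0$. The degree $D$ of $g$ is at most $j^CQ_j$, and $|g|\le\exp(Cj^3Q_j)$ on $\T^d$. Property (i) follows from \eqref{Psibound} and the identity $y^\al\Psi'=\int_0^y(\mu t^\al-z)\Psi\df t$.

On $\Sigma$, the product over any set of fine indices is bounded by
\[
\exp\Big(Cj^4Q_j\sum_{i\text{ fine}}\Big(\frac{j^2}{Q_i}+h\Big)\Big)\le\exp\big(CQ_j(j^{-1}+j^5h)\big)\le e^{Q_j}.
\]
By \eqref{fine} and \eqref{coarse}, on $\mcP_q$ we have $\log|G|\le(1-4j)Q_j$ if $q$ is coarse, and $\log|G|\le(1+Cj^3-\frac12j^4)Q_j$ if $q$ is fine. Hence $|g|\le3e^{-3jQ_j}$ on every $\mcP_q$. Since $\sqrt{|z|}+Dh\le CQ_j$, Lemma \ref{L-carrier} gives (ii).

Finally, $G$ is a product of at most $Q_j^C$ factors. Each equals $1$ at $p$, and has degree and supremum on $\T^d$ at most $Q_j^C$. So $|g|\le C$ on a polydisc of radius $Q_j^{-C}$ about $p$. In $B_p$ we thus have $|g-1|+|\nabla g|\le Q_j^Ch_j$. Since $c_{10}=1/\si$, the second series in \eqref{V} gives
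\[
\nabla_xv_z=O(Q_j^Ch_j^\si),\qquad\pt_yv_z=-zy^{\si-1}+O(Q_j^Ch_j^{2\si-1})\quad\text{in }B_p .
\]
As $\si-1=1-\al\le0$, this proves (iii).
\end{proof}

\subsection{Estimates}

\begin{proposition}\label{P-block}
Let $\be_*<\be<1$. For all sufficiently large $\la$,
\[
\|u\|\le e^{\la^\be}[u]_\la\quad\text{for all }u\in E([\la,4\la]).
\]
\end{proposition}

\begin{proof}
Suppose that $\|u\|=1$ and $[u]_\la<e^{-\la^\be}$. We show that this is impossible for large $\la$. Fix $\be_*<\be_1<\be_2<\be_3<\be$, and let $j$ be the least integer with $Q_j\ge\la^{\be_2}$. Then
\[
Q_j=\la^{\be_2+o(1)},\qquad\la\le Q_j^2,\qquad c\log\la\le j^2\le C\log\la .
\]
Fix $\eta>0$, independent of $\la$, so small that $h=e^{-\eta j^2}$ satisfies $h^{C_0}\ge\la^{-(\be-\be_3)/2}$. Note that $h\le\la^{-c}$. The argument has four steps.

{\it Step 1.} Localization in the spectrum.

By \eqref{dim}, there is an eigenvalue $z_0\in[\la,4\la]$ such that the corresponding component of $u$ has norm at least $\la^{-C}$. Let $\de=j^3/Q_j$, let $\mathsf T$ be the Chebyshev polynomial of degree $Q_j$, and set
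\[
F(z)=\frac{\mathsf T\big(1+\de^2-(z-z_0)^2/(4\la)^2\big)}{\mathsf T(1+\de^2)},\qquad u_1=\frac{F(\mcA)u}{\|F(\mcA)u\|}.
\]
We have $F(z_0)=1$. Since $1+\de^2\ge\cosh\de$, we also have $|F(z)|\le2e^{-j^3}$ for $z\in[\la,4\la]$ with $|z-z_0|\ge4\la\de$. Hence, for each fixed $r$,
\begin{equation}\label{quasi}
\|(\mcA-z_0)^ru_1\|\le(4\la\de)^r+O(\la^{-\infty}).
\end{equation}
Moreover, $|F|\le e^{CQ_j}$ for $|z|\le32\la$. Cauchy's inequalities for the coefficients of $F$ give
\[
[u_1]_\la\le e^{CQ_j}[u]_\la\le e^{-\la^\be/2}.
\]
Applying Lemma \ref{L-uc} to $(16\la)^{-r}\mcA^ru_1$, we obtain
\begin{equation}\label{interior}
|\mcA^ru_1|+|\nabla\mcA^ru_1|\le(16\la)^re^{-\la^{\be_3}}\quad\text{for }h\le y\le2\text{ and all }r\ge0 .
\end{equation}

{\it Step 2.} Recovery of boundary values.

We claim that
\begin{equation}\label{sensor}
\max_{p\in Z_j}|(\mcA^2u_1)(p,0)|=O(\la^{-\infty}).
\end{equation}
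Fix $p\in Z_j$, and take $v_z$ from Lemma \ref{L-test}. Write $u_1=\sum_k\gamma_k\phi_k$ with orthonormal $\phi_k$ and $\mcA\phi_k=z_k\phi_k$. There are at most $\la^C$ terms, and $|\gamma_k|\le1$. Let $\chi(y)$ be a smooth cutoff equal to $1$ for $y\le1$ and to $0$ for $y\ge2$. Test the equation for $\phi_k$ with $\chi v_{z_k}$, test the equation for $v_{z_k}$ with $\chi\phi_k$, and subtract. This gives $\varepsilon\sum_qJ_q+J_\chi=0$, where
\[
J_q=\sum_k\gamma_k\int_\mcC b_qw\nabla\phi_k\cdot\nabla v_{z_k},\qquad
J_\chi=\sum_k\gamma_k\int_\mcC w\chi'\,(v_{z_k}\pt_y\phi_k-\phi_k\pt_yv_{z_k}).
\]
The terms other than $J_p$ fall into three groups.
\begin{itemize}
\item Consider $J_\chi$ and the $J_q$ with $q\in Z_i$, $h_i\ge h$. Expand $v_z=\sum_rz^rv^{(r)}$. By Lemma \ref{L-test}(i) and Cauchy's inequalities,
\[
|v^{(r)}|+y^{\al-1}|\nabla v^{(r)}|\le2(32\la)^{-r}\exp(j^CQ_j).
\]
Now $J_q=\sum_r\int b_qw\nabla\mcA^ru_1\cdot\nabla v^{(r)}$, and similarly for $J_\chi$. By \eqref{interior}, these terms contribute at most $C\exp(j^CQ_j-\la^{\be_3})\le h_j^{2j}$.
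\item Let $q\in Z_i\setminus\{p\}$ with $i\le j$ and $h_i<h$. Caccioppoli's inequality and Lemma \ref{L-test}(ii) give
\[
\int_{B_q}w|\nabla v_{z_k}|^2\le C(h_i^{\al-2}+\la)h_i^Nh_j^{4j}\le C\la h_j^{4j}.
\]
There are at most $CQ_j^d$ such points, so they contribute at most $\la^Ch_j^{2j}$.
\item On the boxes with $i>j$ we have $b\le Ce^{-Q_{j+1}}$, and $Q_{j+1}=2^{2j+1}Q_j$. By Lemma \ref{L-test}(i), these terms contribute at most $\la^C\exp(j^CQ_j-Q_{j+1})\le h_j^{2j}$.
\end{itemize}
Consequently, $|J_p|\le\la^Ch_j^{2j}$.

In $B_p$ we have $1+\varepsilon b=1+O(h_j)$, so Lemma \ref{L-reg} gives
\[
\pt_y\phi_k=-z_k\phi_k(p,0)y^{1-\al}+O(\la^Ch_j^{1-\al+\si}),\qquad|\nabla\phi_k|\le\la^Ch_j^{1-\al}.
\]
With Lemma \ref{L-test}(iii), this yields $w\nabla\phi_k\cdot\nabla v_{z_k}=z_k^2\phi_k(p,0)y^\si+O(\la^Ch_j^{2\si})$ in $B_p$. Therefore
\[
J_p=h_j^{j+N+\si}\Big(c_*(\mcA^2u_1)(p,0)+O(\la^Ch_j^\si)\Big),\qquad c_*=\int b_*y^\si>0 .
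\]
Comparing the two estimates for $J_p$ proves \eqref{sensor}.

{\it Step 3.} Comparison with the unperturbed operator.

Let $u_2=\la^{-2}\mcA^2u_1$, so that $1\le\|u_2\|\le16$. Let $I=[z_0-\la^{1-\be_1},z_0+\la^{1-\be_1}]$, and let $\Pi$ be the spectral projection of $\mcA_0$ onto the complement of $I$. For fixed $r$, put $f=(\mcA-z_0)^ru_2$. Then
\[
\int_\mcC b^2w|\nabla f|^2=O(\la^{-\infty}).
\]
Indeed, \eqref{interior} applies where $y\ge h$. Where $y<h$, we have $b=O(\la^{-\infty})$ because $b$ vanishes to infinite order.

The function $\psi=(\mcA_0-z_0)^{-1}\Pi f$ satisfies $\|\psi\|\le\la^{\be_1-1}\|\Pi f\|$ and $\|\psi\|_w\le C\sqrt\la\|\Pi f\|$. Moreover,
\[
\|\Pi f\|^2=\int_\mcC\big(w\nabla f\cdot\nabla\overline\psi-z_0f\overline\psi\big)=\big(\Pi(\mcA-z_0)f,\psi\big)_{L^2}-\varepsilon\int_\mcC bw\nabla f\cdot\nabla\overline\psi .
\]
Hence $\|\Pi f\|\le\la^{\be_1-1}\|\Pi(\mcA-z_0)f\|+O(\la^{-\infty})$. Iterating and using \eqref{quasi}, we find for every fixed $r$ that
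\[
\|\Pi u_2\|\le16\,(4j^3\la^{\be_1-\be_2})^r+O(\la^{-\infty}).
\]
Thus $\|\Pi u_2\|=O(\la^{-\infty})$.

{\it Step 4.} Sampling.

Let $u_3=u_2-\Pi u_2$. By \eqref{dim} and Lemma \ref{L-reg}, applied to $\mcA$ and to $\mcA_0$, both $u_2$ and $u_3$ have $C^{0,\si}$ norm at most $\la^C$. Interpolation between $L^2$ and $C^{0,\si}$ gives $\sup|\Pi u_2|=O(\la^{-\infty})$. By \eqref{sensor}, $u_3(p,0)=O(\la^{-\infty})$ uniformly for $p\in Z_j$.

Since $\be_1>\frac12$, we have $|I|=o(\sqrt\la)$. By Lemma \ref{L-eig}(ii), each $m\in S(I)$ has exactly one $n=n(m)$ with $\la_n(|m|^2)\in I$. Hence
\[
u_3=\sum_{m\in S(I)}c_me^{im\cdot x}Y_{n(m)}(y;|m|^2).
\]
By Lemma \ref{L-window},
\[
\#S(I)\le C(\la^{N\be_*-\be_1}\log\la+\la^{d/2})\le C\la^{d\be_*}\le j^{-3}Q_j^d .
\]
Lemmas \ref{L-points}(iii) and \ref{L-eig}(i) now give $\|u_3\|=O(\la^{-\infty})$. Together with Step 3, this contradicts $\|u_2\|\ge1$.
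\end{proof}

\begin{proposition}\label{P-gevrey}
Let $1<s<1/\be_*$. Every finite sum $u$ of eigenfunctions of $\mcA$ satisfies
\begin{equation}\label{gevrey}
\|u\|\le C\sup_{r\ge0}\frac{\|\mcA^ru\|_{L^2(\om)}}{(r!)^s}.
\end{equation}
\end{proposition}

\begin{proof}
Note that $s<2$. Normalize $u\ne0$ so that $\max_r2^{-r}(r!)^{-s}\|\mcA^ru\|=1$, and let the maximum be attained at $r=J$. Then $\|u\|\le1$, and we must bound the supremum in \eqref{gevrey} from below.

{\it Step 1.} Large $J$.

Put $u_1=2^{-J}(J!)^{-s}\mcA^Ju$, $\la=J^s$ and $k=\lfloor J/8\rfloor$. Then $\|u_1\|=1$, and maximality gives
\[
\|\mcA^ku_1\|\le\big(2(\tfrac98)^s\la\big)^k\le(\tfrac83\la)^k,\qquad
\|\mcA^{-k}u_1\|\le\big(2(\tfrac78)^s\la\big)^{-k}\le(\tfrac32\la)^{-k}.
\]
Let $u_2$ be the projection of $u_1$ onto $E([\la,4\la])$. The spectral theorem yields
\begin{equation}\label{tails}
(16\la)^{-r}\|\mcA^r(u_1-u_2)\|\le2(\tfrac23)^k\quad\text{for }0\le r\le k .
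\end{equation}
Fix $\be\in(\be_*,1/s)$, so that $\la^\be=o(J)$. For large $J$, Proposition \ref{P-block} provides $r$ with
\[
\tfrac12e^{-\la^\be}\le(16\la)^{-r}\|\mcA^ru_2\|_{L^2(\om)}\le4^{-r}.
\]
In particular $r\le k$, and \eqref{tails} gives $\|\mcA^ru_1\|_{L^2(\om)}\ge\frac14e^{-\la^\be}(16\la)^r$. Therefore
\[
\frac{\|\mcA^{J+r}u\|_{L^2(\om)}}{((J+r)!)^s}\ge\frac14\,2^Je^{-\la^\be}\frac{(16\la)^r}{(2J)^{sr}}\ge1
\]
whenever $J\ge J_0$, where $J_0$ is independent of $u$.

{\it Step 2.} Bounded $J$.

Suppose that the supremum tends to zero along a sequence of normalized functions with $J<J_0$. The resolvent is compact, so a subsequence with fixed $J$ converges in every $D(\mcA^r)$. The limit $u$ is non-zero, and satisfies $\|\mcA^ru\|\le2^r(r!)^s$ and $\mcA^ru=0$ in $\om$ for all $r$. Since $s<2$, the series $U(t)=\sum_rt^{2r}\mcA^ru/(2r)!$ converges in $D(\mcA)$ for all $t$. It solves the elliptic equation $\pt_t^2U=\mcA U$ and vanishes in $\R\times\om$. By \eqref{three}, $U=0$, which is a contradiction.
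\end{proof}

\subsection{Controllability}

\begin{theorem}\label{T-pos}
Let $N\ge2$, $1\le\al<1+\frac1N$ and $\de>0$. There is a non-negative $b\in C^\infty(\overline\Om)$, supported in $\{y\le\de\}$ and vanishing to infinite order on $\{y=0\}$, with the following property. For every $\varepsilon>0$, every non-empty open $\om\subseteq\Om$ and every $T>0$, equation \eqref{eq} with $A=(1+\varepsilon b)I$ is null controllable in time $T$. Moreover, for every $\kappa>\kappa_*$,
\[
K(T)\le\exp(CT^{-\kappa})\quad\text{for }0<T\le1,
\]
where $C$ depends only on $N,\al,b,\varepsilon,\om$ and $\kappa$.
\end{theorem}

\begin{proof}
Take $b$ from \eqref{b}, with $2h_{j_0}\le\de$. Since $b$ is even in each $x_\nu$, odd reflection maps solutions on $\Om$ to solutions on $\mcC$. So it suffices to prove \eqref{obs} on $\mcC$ with the stated constant, for $T\le1$. By density, we may assume that $u(t)=e^{-t\mcA}u^0$, where $u^0$ is a finite sum of eigenfunctions. Write $\mathcal N=\|u\|_{L^2(\om\times(0,T))}\le\|u^0\|$.

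{\it Step 1.} An interpolation inequality.

The $L^2(\om)$-valued function $F(t)=\int_0^tu(\tau)|_\om\df\tau$ is holomorphic for $\re t>0$. Its norm is at most $2\|u^0\|$ in the disc $|t-T|<T$, and at most $\mathcal N$ on $[0,T]$. Apply the two-constants theorem in this disc slit along $[0,T]$. It gives an absolute $\vartheta\in(0,1)$ such that $\|F(t)\|_{L^2(\om)}\le2\mathcal N^\vartheta\|u^0\|^{1-\vartheta}$ for $|t-T|\le T/2$. Hence
\[
\|\mcA^ru(T)\|_{L^2(\om)}\le2(r+1)!\,(2/T)^{r+1}\mathcal N^\vartheta\|u^0\|^{1-\vartheta}.
\]
Proposition \ref{P-gevrey}, with $s=1+1/\kappa<1/\be_*$, now yields
\begin{equation}\label{interp}
\|u(T)\|\le e^{C_1T^{-\kappa}}\mathcal N^\vartheta\|u^0\|^{1-\vartheta}.
\end{equation}

{\it Step 2.} Telescoping.

Define $\rho\in(0,1)$ by $\rho^{-\kappa}=1+\vartheta/2$, and set
\[
t_k=\rho^kT,\qquad\tau_k=t_k-t_{k+1},\qquad e_k=\exp(-4C_1\vartheta^{-1}\tau_k^{-\kappa}).
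\]
Apply \eqref{interp} on $(t_{k+1},t_k)$. By Young's inequality, for every $\epsilon\in(0,1]$,
\[
\|u(t_k)\|\le\epsilon\|u(t_{k+1})\|+\epsilon^{-1/\vartheta}e_k^{-1/4}\mathcal N .
\]
The choice $\epsilon=e_{k+1}/e_k=e_k^{\vartheta/2}$ gives
\[
e_k\|u(t_k)\|-e_{k+1}\|u(t_{k+1})\|\le e_k^{1/4}\mathcal N .
\]
Summing over $k\ge0$, we obtain $e_0\|u(T)\|\le C\mathcal N$, which is the required estimate.
\end{proof}

\section{Dimension count and lack of controllability}\label{S4}

In this section, we return to the cube. We allow every $\al\in[1,2)$ and every admissible matrix $A$, and take the data to be real. Put $\Om_\rho=\Om\cap\{y>\rho\}$, and assume that $\om\subseteq\Om_{y_0}$ for some $y_0>0$. Constants depend only on $N$, $\al$, $y_0$ and the ellipticity bounds of $A$.

\subsection{Estimates}

\begin{lemma}\label{L-count}
For large $\la$, we have $\dim E([0,\la])\ge c\big(\la^{N\be_*}+\la^{N/2}\log\la\big)$.
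\end{lemma}

\begin{proof}
Let $t\in[C\la^{-1/\si},1]$ be dyadic, and let $\ell=C'(t^\al/\la)^{1/2}$. Choose $C'$ large, and then $C$ so large that $\ell\le t$. The layer $\{t<y<2t\}$ contains at least $ct\ell^{-N}\ge c\la^{N/2}t^{1-\al N/2}$ disjoint cubes of side $\ell$. Each supports a function with Rayleigh quotient at most $\la$. The smallest $t$ contributes $c\la^{(N-1)/\si}$ cubes. Since $\al N\ge2$, each layer contributes at least $c\la^{N/2}$, and there are at least $c\log\la$ layers. The min--max principle completes the proof.
\end{proof}

For $\xi\ge0$ and $\rho\in[y_0/2,y_0]$, let $\mcH_\rho^\xi$ be the space of weak solutions $\phi\in L^2(\Om_\rho)$ of
\[
-\Div(wA\nabla\phi)+\xi\phi=0\quad\text{in }\Om_\rho
\]
such that $\zeta(y)\phi\in H_0^1(\Om_\rho)$ for every smooth $\zeta$ vanishing near $\rho$. By Caccioppoli's inequality, it is closed in $L^2(\Om_\rho)$.

\begin{lemma}\label{L-width}
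For every integer $k\ge1$, the space $\mcH_{y_0/2}^\xi$ has a subspace of codimension at most $Ck^{N-1}$ on which
\[
\|\phi\|_{L^2(\Om_{y_0})}\le e^{-k}\|\phi\|_{L^2(\Om_{y_0/2})}.
\]
The constant $C$ does not depend on $\xi\ge0$.
\end{lemma}

\begin{proof}
Let $\phi\in\mcH_\rho^\xi$. Extend $\phi$ by zero, and $wA$ by the identity, to the half-space $\{y>\rho\}$. Then $\phi^+$ and $\phi^-$ are subsolutions of the equation with $\xi=0$. The local boundedness estimate \cite[Theorem 8.17]{GT} gives
\[
|\phi(x,y)|^2\le C(y-\rho)^{-N}\|\phi\|_{L^2(\Om_\rho)}^2 .
\]
As in \cite{Li}, it follows that every orthonormal family in $\mcH_\rho^\xi$ satisfies $\sum_i\phi_i(x,y)^2\le C(y-\rho)^{-N}$. Integrate this over $\Om_{\rho+\de}$, with $\de=y_0/(2k)$. The singular values of the restriction map $\mcH_\rho^\xi\to\mcH_{\rho+\de}^\xi$ then satisfy $\sum_is_i^2\le Ck^{N-1}$. By the arithmetic--geometric mean inequality,
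\[
s_1\cdots s_n\le(Ck^{N-1}/n)^{n/2}.
\]
The restriction $\mcH_{y_0/2}^\xi\to\mcH_{y_0}^\xi$ is a composition of $k$ such maps. The product of the first $n$ singular values is submultiplicative \cite{Horn}. Hence the $n$-th singular value of the composition is at most $(Ck^{N-1}/n)^{k/2}$. This is at most $e^{-k}$ when $n\ge e^2Ck^{N-1}$.
\end{proof}

\begin{proposition}\label{P-neg}
There is $C_*>0$ such that $K(T)\ge T^{-1/2}e^{\la T}$ whenever
\begin{equation}\label{many}
\la T\ge1\quad\text{and}\quad\dim E([0,\la])>C_*\big((\la T)^N+\la^{N/2}\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $u^0\in E([0,\la])$, $u(t)=e^{-t\mcA}u^0$ and $\epsilon=\frac14e^{-2\la T}$.

{\it Step 1.} Approximation in time.

The function $\zeta\mapsto\zeta^{-1-T\mcA}u^0$ is holomorphic for $\re\zeta>0$. Its norm is at most $10^{1+\la T}\|u^0\|$ for $|\zeta-2|\le1.9$. Take its Taylor polynomial of degree $k-1$ at $\zeta=2$, multiply by $\zeta$, and substitute $\zeta=e^{t/T}$. This gives
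\[
\tilde u(t)=\sum_{n=1}^ke^{nt/T}f_n,\qquad f_n\in E([0,\la]),\qquad\|f_n\|\le e^{C(k+\la T)}\|u^0\|,
\]
with $f_n$ linear in $u^0$. For $|t|\le T$ we have $|e^{t/T}-2|<1.7$. So the remainder $r=u-\tilde u$ satisfies
\[
\|r(t)\|+T\|(\pt_t+\mcA)r(t)\|\le C(1+\la T)10^{\la T}e^{-ck}\|u^0\|\le\epsilon\|u^0\|
\]
for $|t|\le T$, provided that $k=\lceil C_1\la T\rceil$ with $C_1$ large.

{\it Step 2.} Decomposition away from the degenerate face.

Let $\mcA_D$ be the Dirichlet realization of $-\Div(wA\nabla)$ in $\Om'=\Om_{y_0/2}$. Define
\[
W_n=\Big(\mcA_D+\frac nT\Big)^{-1}\Big[\Big(\mcA+\frac nT\Big)f_n\Big]\Big|_{\Om'},\qquad\phi_n=f_n|_{\Om'}-W_n,\qquad W(t)=\sum_{n=1}^ke^{nt/T}W_n .
\]
Then $\phi_n\in\mcH_{y_0/2}^{n/T}$, and the $L^2(\Om')$ norms of $W_n$ and $\phi_n$ are at most $e^{Ck}\|u^0\|$. Moreover, $(\pt_t+\mcA_D)W=-(\pt_t+\mcA)r$ in $\Om'$. By Duhamel's formula on $(-T,t)$,
\begin{equation}\label{decomp}
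\Big\|u(t)-\sum_{n=1}^ke^{nt/T}\phi_n-e^{-(t+T)\mcA_D}W(-T)\Big\|_{L^2(\Om')}\le3\epsilon\|u^0\|\quad\text{for }0\le t\le T .
\end{equation}

{\it Step 3.} Choice of the initial datum.

Let $k'=C_2k$, where $C_2$ is a large integer. Require each $\phi_n$ to lie in the subspace given by Lemma \ref{L-width} with parameter $k'$. Require also that $W(-T)$ be orthogonal to the eigenfunctions of $\mcA_D$ with eigenvalues at most $k'/T$. Since $\mcA_D$ is uniformly elliptic and $k'/T\le C\la$, there are at most $C\la^{N/2}$ such eigenfunctions.

Altogether, these are at most $C((\la T)^N+\la^{N/2})$ linear conditions on $u^0$. By \eqref{many}, some $u^0\ne0$ satisfies them. For this datum, \eqref{decomp} gives
\[
\|u(t)\|_{L^2(\om)}\le(3\epsilon+e^{Ck-k'})\|u^0\|\le e^{-2\la T}\|u^0\|\quad\text{for }0\le t\le T .
\]
Since $\|u(T)\|\ge e^{-\la T}\|u^0\|$, the conclusion follows from \eqref{obs}.
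\end{proof}

\subsection{Lack of controllability}

\begin{theorem}\label{T-neg}
Let $N\ge2$ and $\al\in[1,2)$. Let $A$ be any admissible matrix, and let $\om$ be a non-empty open set at positive distance from $\{y=0\}$. There are $T_0,c>0$ such that:
\begin{itemize}
\item[(i)] if $\al>1+\frac1N$, then \eqref{eq} is not null controllable in any time $T>0$;
\item[(ii)] if $\al=1+\frac1N$, then \eqref{eq} is not null controllable in any time $T\le T_0$;
\item[(iii)] if $\al<1+\frac1N$, then $K(T)\ge\exp(cT^{-\kappa_*})$ for all $T\le T_0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{L-count}, there are $\la_0,c_1>0$ such that \eqref{many} holds whenever
\[
\la\ge\la_0\quad\text{and}\quad1\le\la T\le c_1\la^{\be_*}.
\]
If $\be_*>1$, or if $\be_*=1$ and $T\le c_1$, these conditions hold for all large $\la$. Letting $\la\to\infty$ in Proposition \ref{P-neg} gives $K(T)=\infty$. This proves (i) and (ii). If $\be_*<1$ and $T$ is small, take $\la=(c_1/T)^{1/(1-\be_*)}$. Then $\la T=cT^{-\kappa_*}$, and (iii) follows.
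\end{proof}

Combining Theorems \ref{T-pos} and \ref{T-neg} answers the question of the introduction.

\begin{corollary}\label{C-main}
Let $N\ge2$ and $\al\in[1,2)$, and let $\om$ be a non-empty open set at positive distance from $\{y=0\}$. There is an admissible matrix $A$ for which \eqref{eq} is null controllable in every time $T>0$ if and only if $\al<1+\frac1N$. In that case, the matrices of Theorem \ref{T-pos} satisfy
\[
\lim_{T\to0^+}\frac{\log\log K(T)}{\log(1/T)}=\frac{N-1}{N+1-N\al},
\]
and no admissible matrix gives a smaller lower limit.
\end{corollary}

\begin{remark}
The Lebeau--Robbiano arguments of \cite{YGZ,LW} need a spectral exponent less than $1$, and the general exponent $\frac1{2-\al}$ of \cite{LW} reaches $1$ at $\al=1$. Proposition \ref{P-block} observes the iterates $\mcA^ru$ in $\om$ as well as $u$, and so uses the time variable as one more direction of observation. This accounts for the factor $\frac{N-1}N$ in $\be_*$. Two endpoint questions are not decided here: whether some admissible matrix gives null controllability in large time when $\al=1+\frac1N$, and whether the bound $\exp(CT^{-\kappa})$ can be achieved with $\kappa=\kappa_*$.
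\end{remark}

\end{document}
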